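# Exact Contraction Rates for the Matrix Gamma Process Approach to Time Series of Fixed or Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein-Hpd-Gamma prior of Meier, Kirch and Meyer models the spectral density matrix of a $d$-variate stationary time series. For Gaussian data, its Whittle posterior is known to contract at the rate $n^{-a/(2a+2)}$ times a logarithmic factor, provided that $d$ is fixed, the smoothness $a$ lies in $(1,2]$ and the eigenvalues are truncated a priori. We determine the exact rate for every $a>0$, without truncation, and allow $d$ to grow with $n$. The customary prior on the polynomial degree gives $(nd)^{-a/(2a+2)}$ in moderate dimensions. Changing only the degree prior gives $(d\log n/n)^{a/(2a+1)}$ for all $d\le n^{1-\eta}$, adaptively in $a$. This is minimax up to the logarithm, and for fixed $d$ no degree prior removes the logarithm. Rates in the $\mathbb L^2$ and uniform norms are also obtained.

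**MSC:** 62G20, 62M10, 60G57. **Keywords:** Bayesian nonparametrics, completely random measures, high-dimensional time series, spectral density.

## 1. Introduction

Many Bayesian nonparametric methods for stationary time series combine Whittle's likelihood with a mixture prior for the spectral density. Choudhuri et al. (2004a) used Bernstein polynomials with Dirichlet process weights and proved consistency for univariate Gaussian series. Ghosal and van der Vaart (2007) derived the contraction rate
$$n^{-a/(2a+2)}(\log n)^{(2a+1)/(2a+2)}\tag{1.1}$$
for smoothness $a\le2$. Meier et al. (2020), cited below as MKM, replaced the weights by the increments of a Hermitian positive definite (Hpd) Gamma process. Their Theorem 4.8 gives the Hellinger rate (1.1) for fixed dimension $d$ and $1<a\le2$, under a prior whose eigenvalues are confined to a known compact subinterval of $(0,\infty)$. They ask whether this truncation can be dropped, and whether rates in norm can be improved or obtained under weaker prior restrictions.

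Later work on these priors treats consistency for non-Gaussian univariate series (Tang et al., 2021), corrected likelihoods (Liu et al., 2023) and linear models with time series errors (Kirch et al., 2024). Faster rates are known for other priors. For a univariate spectral density, random series priors are minimax up to logarithms (Shen and Ghosal, 2015), and a constrained block prior is exactly minimax for Sobolev smoothness above $3/2$ (Gao and Zhou, 2016). Roy et al. (2024) study a Whittle posterior in growing dimension under a semiparametric structure. In density estimation, Kruijer and van der Vaart (2008) improved the Bernstein rate by coarsening the mixture, and Rousseau (2010) obtained nearly minimax rates with a different Beta kernel.

We keep the Bernstein-Hpd-Gamma model and determine its contraction rate in terms of $n$, $d$, $a$ and the prior $p$ on the degree. The loss is a normalized Frobenius distance with capped eigenvalues. For fixed $d$ it is equivalent to the Hellinger distance of MKM. The following hold for every $a>0$, with or without truncation.

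* Under the prior assumptions of MKM, the logarithm in (1.1) can be deleted. For their default degree prior the exact rate is $(nd)^{-a/(2a+2)}$, as long as $d^{4a+3}(\log n)^{2a+2}\le n$.
* A degree prior that depends on neither $a$ nor $n$ gives the exact rate $(d\log n/n)^{a/(2a+1)}$ whenever $d\le n^{1-\eta}$. No estimator beats $(d/n)^{a/(2a+1)}$.
* For fixed $d$, the upper bound covers every degree prior with infinite support. It is sharp for every nonincreasing one.

For $a>1$ we also obtain $\mathbb L^2$ and uniform rates without any restriction of the prior.

Several ingredients come from earlier work. The testing argument follows Ghosal and van der Vaart (2007), and lower bounds through small prior mass follow Castillo (2008). Higher order approximation with positive Bernstein coefficients goes back to Lorentz (1963). Rousseau (2010) uses a corrected mixing density and a square root penalty on the kernel precision. Moment matching is taken from Ghosal and van der Vaart (2001), and sieves that count atoms from Shen et al. (2013). The matrix setting requires three further steps. One scalar quadrature rule sparsifies all matrix entries at once. Tests are applied to artificially perturbed data, which handles nearly singular alternatives. A Kullback-Leibler bound replaces contiguity.

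Sections 2 and 3 describe the process, the prior and the loss. Section 4 contains the main results, Section 5 evaluates them for specific degree priors, and Section 6 lists open questions. All proofs are in the Appendix.

## 2. Hpd Gamma Process

We write $\|A\|$ for the Frobenius norm and $\|A\|_{op}$ for the operator norm of a matrix. Hermitian matrices carry the Loewner order, and Hpsd means Hermitian positive semidefinite. For a matrix function, $\|f\|_\infty=\sup_\omega\|f(\omega)\|_{op}$, and $\|f\|_{F,s}$ is the $\mathbb L^s[0,\pi]$ norm of $\|f(\cdot)\|$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in our assumptions. They may depend on $d$ only where $d$ is declared fixed.

Let $dU$ be the uniform probability measure on the convex set $\bar{\mathbb S}_d^+$ of Hpsd matrices with trace one. Consider a Poisson process on $[0,\pi]\times\bar{\mathbb S}_d^+\times(0,\infty)$ with mean measure
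$$\nu(dx,dU,dr)=r^{-1}e^{-\beta(x,U)r}g(x,U)\,dr\,dU\,dx .$$
The Hpd Gamma process is $\Phi(A)=\sum 1_A(x)\,rU$, summed over the Poisson points. It has independent increments. Put $X(A)=\operatorname{tr}\Phi(A)$, $X=X([0,\pi])$ and $I_{j,k}=((j-1)\pi/k,j\pi/k]$. The following assumption is in force throughout.

**Assumption 2.1.** There are positive constants, independent of $n$ and $d$, such that $g_0\le g\le g_1$ and $\beta_0\le\beta\le\beta_1$.

For fixed $d$ this is Assumption 4.7(a),(b) of MKM. We need two probability bounds with explicit dependence on $d$.

**Lemma 2.2.** Let $0<\delta\le1/2$.

(a) $P(X>t)\le Ce^{-\beta_0t/2}$ and $P(X(A)>\delta)\le C|A|\log(1/\delta)$, where $|A|$ is Lebesgue measure.

(b) Let $W_1,\dots,W_k$ be Hpsd with $\sum_jW_j\le\tau I_d$, and let at most $s\ge1$ of them be nonzero. Then, with $C$ also depending on $\tau$,
$$P\Big(\sum_j\|\Phi(I_{j,k})-W_j\|\le\delta\Big)\ge\Big(\frac{\delta}{kd}\Big)^{Cd^2s}.$$

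## 3. Spectral Density Inference

With $x=\omega/\pi$, let
$$b_{j,k}(\omega)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\qquad \mathfrak B(k,W)=\sum_{j=1}^kW_jb_{j,k}.$$
Note that $\sum_jb_{j,k}=k$. Under the Bernstein-Hpd-Gamma prior $P$, the degree $k\sim p$ is independent of $\Phi$, and $f=\sum_j\Phi(I_{j,k})b_{j,k}$.

Let $N=\lceil n/2\rceil-1$ and $\omega_j=2\pi j/n$. The data $Z_1,\dots,Z_n\in\mathbb R^d$ enter through the Fourier coefficients $\tilde Z_j=n^{-1/2}\sum_tZ_te^{-it\omega_j}$, $1\le j\le N$. Whittle's likelihood is the density $q_f$ of the law $Q_f$ under which these are independent $CN_d(0,2\pi f(\omega_j))$.

Fix $0\le\tau_0<\tau_1\le\infty$. Let $\Pi_n$ be the Whittle posterior of $(k,\Phi)$ when $P$ is restricted to functions whose eigenvalues all lie in $(\tau_0,\tau_1)$. Every $\Phi(I_{j,k})$ is almost surely positive definite, so the choice $\tau_0=0$, $\tau_1=\infty$ gives the **unrestricted prior**.

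MKM use the distance $d_{n,H}$, whose square is the average over $j$ of the squared Hellinger distances between the Whittle laws of $\tilde Z_j$. This distance saturates when $d$ is large. For Hermitian $A$ with eigenvalues $\lambda_i(A)$, we therefore put
$$[A]^2=\frac1d\sum_{i=1}^d\min\{1,\lambda_i(A)^2\},\qquad \rho_n^2(f,f_0)=\frac1N\sum_{j=1}^N[f(\omega_j)-f_0(\omega_j)]^2 .$$

**Lemma 3.1.** If $b_0I_d\le f_0\le b_1I_d$ with $b_0>0$, then $\rho_n(f,f_0)\lesssim d_{n,H}(f,f_0)\lesssim\sqrt d\,\rho_n(f,f_0)$.

Thus for fixed $d$ every statement about $\rho_n$ is a statement about $d_{n,H}$. If $\tau_1<\infty$, then $\rho_n^2$ is also equivalent to $(Nd)^{-1}\sum_j\|f(\omega_j)-f_0(\omega_j)\|^2$, uniformly in $d$.

## 4. Asymptotic Properties

We first compare Whittle's likelihood with the true law (Section 4.1). We then give contraction rates (Section 4.2), matching lower bounds (Section 4.3) and rates in norm (Section 4.4). The dimension $d=d_n$ may grow.

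**Assumption 4.1.** The series $\{Z_t\}$ is stationary and Gaussian. For fixed constants $a,R>0$ and $\tau_0<b_0<b_1<\tau_1$, its spectral density $f_0$ satisfies:

(a) $b_0I_d\le f_0\le b_1I_d$;

(b) for each integer $h\ge1$ there is a trigonometric polynomial $T_h$ of degree at most $h$ with $\sup_{\omega\in\mathbb R}\|f_0(\omega)-T_h(\omega)\|_{op}\le Rh^{-a}$.

Let $\mathcal F$ be the class of these spectral densities. By Jackson's theorem, (b) holds on Hölder balls of order $a$. It also follows, by truncating the Fourier series, from the condition $\sum_h|h|^a\|\Gamma_0(h)\|<\infty$ that MKM place on the autocovariances. We write $P^n$ for the true law of $(\tilde Z_1,\dots,\tilde Z_N)$ and $\mathrm E_0$ for expectation under the true law.

### 4.1. A substitute for contiguity

The contiguity theorems of Choudhuri et al. (2004b) and MKM require $a>1$ and fixed $d$. The next bound needs neither condition and suffices for our purposes.

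**Theorem 4.2.** Under Assumption 4.1, $\mathrm{KL}(P^n\,\|\,Q_{f_0})\lesssim d\,n^{1/(2a+1)}$.

### 4.2. Posterior contraction rates

Put $m_k=\sqrt{k\log k}$ and
$$\varepsilon_n^2=\min_{k\ge2}\Big\{m_k^{-2a}+\frac{d\,m_k\log n}{n}+\frac{\log(1/p(k))}{nd}\Big\},\qquad \mu_n=\varepsilon_n^{-1/a},\qquad H_n=nd\,\varepsilon_n^2.\tag{4.1}$$
The three terms are the squared approximation error, the cost of about $m_k$ matrix atoms, and the cost of the degree. A minimizer $k_n$ has $m_{k_n}\ge\mu_n$, so
$$d^2\mu_n\log n\le H_n,\qquad\text{equivalently}\qquad\varepsilon_n\ge(d\log n/n)^{a/(2a+1)}.\tag{4.2}$$

**Assumption 4.3.** One of the following holds.

(i) The dimension $d$ and the prior are fixed, and $p$ has infinite support.

(ii) For some constants $\eta,c>0$ and all large $n$, we have $\varepsilon_n\le n^{-\eta}$, and $p(k)\le\exp(-cH_nm_k/\mu_n)$ whenever $m_k\ge\mu_n$.

Case (i) imposes no tail condition on $p$. Case (ii) allows $d\to\infty$ and is verified for specific priors in Section 5. In both cases $\varepsilon_n\to0$, and hence $d\le n$ for large $n$. The following is our main result.

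**Theorem 4.4.** Under Assumptions 4.1 and 4.3 there is a constant $C$ such that
$$\sup_{f_0\in\mathcal F}\mathrm E_0\,\Pi_n\big(\rho_n(f,f_0)>C\varepsilon_n\big)\to0 .$$

### 4.3. Lower bounds

The rate $\varepsilon_n$ is sharp. To cover integrated norms as well, let
$$\underline\rho_n(f,f_0)=\min\{\rho_n(f,f_0),\,d^{-1/2}\|f-f_0\|_{F,1}\}.$$

**Theorem 4.5.**

(a) Under Assumption 4.3(ii) there are $c>0$ and a scalar function $u_0$, not depending on $n$, such that $f_0=u_0I_d\in\mathcal F$ and $\mathrm E_0\Pi_n(\underline\rho_n(f,f_0)\le c\varepsilon_n)\to0$.

(b) Under Assumption 4.3(i), define $\varepsilon_n^*$ by (4.1) with $p^*(k)=\max_{i\ge k}p(i)$ in place of $p(k)$. There are $c>0$ and $f_0=f_{0,n}\in\mathcal F$ such that $\mathrm E_0\Pi_n(\underline\rho_n(f,f_0)\le c\varepsilon_n^*)\to0$.

In (b), $\varepsilon_n^*=\varepsilon_n$ for nonincreasing $p$, and $\varepsilon_n^*\ge(\log n/n)^{a/(2a+1)}$ for every $p$. The functions $f_{0,n}$ have $\sum_h|h|^a\|\Gamma_0(h)\|$ bounded in $n$, so the bound also applies to the class of MKM. The next result applies to all procedures.

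**Theorem 4.6.** There is $c>0$ such that, for large $n$, all $d\le n$ and every Hermitian-valued estimator $\hat f$ based on $Z_1,\dots,Z_n$, some $f_0\in\mathcal F$ satisfies
$$\Pr\big(\rho_n(\hat f,f_0)\ge c(d/n)^{a/(2a+1)}\big)\ge1/2 .$$

### 4.4. $\mathbb L^2$ and uniform rates

Assumption 4.7(c) of MKM reads
$$A_1e^{-\kappa_1k\log k}\le p(k)\le A_2e^{-\kappa_2k}.\tag{4.3}$$

**Theorem 4.7.** Let Assumption 4.1 hold with $a>1$. In each case below, the expected posterior probability of the displayed event tends to one uniformly over $\mathcal F$.

(a) If Assumption 4.3(ii) holds and $d\,\varepsilon_n^{2-2/a}\to0$:
$$\|f-f_0\|_{F,2}\le C\sqrt d\,\varepsilon_n\quad\text{and}\quad\|f-f_0\|_{F,\infty}\le C\sqrt d\,\varepsilon_n^{1-1/a}.$$

(b) If $d$ and the prior are fixed and (4.3) holds:
$$\|f-f_0\|_{F,2}\le Cn^{-a/(2a+2)}\quad\text{and}\quad\|f-f_0\|_{F,\infty}\le Cn^{-(a-1)/(2a+2)}\sqrt{\log n}.$$

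**Remark 4.8.** MKM obtain rates in norm, and uniform consistency, after restricting the prior to a Lipschitz ball. Theorem 4.7 needs no restriction. The $\mathbb L^2$ rate in (a) is exact by Theorem 4.5(a). We do not claim that the uniform rates are sharp. For $a\le2$ the one in (b) is slower than the uniform rate MKM give for their Lipschitz-restricted prior.

## 5. Illustration

We evaluate (4.1) for three kinds of degree prior. Since $m_{k+1}/m_k$ is bounded for $k\ge2$, we may treat $m_k$ as a continuous variable at the cost of constant factors.

**The priors of MKM.** For fixed $d$, condition (4.3) gives
$$(n\log n)^{-a/(2a+2)}\lesssim\varepsilon_n^*\le\varepsilon_n\lesssim n^{-a/(2a+2)}.$$
So Theorem 4.4 improves (1.1) under the original hypotheses, and no prior satisfying (4.3) achieves a better power of $n$.

Consider the default $p(k)\propto e^{-\kappa k\log k}=e^{-\kappa m_k^2}$, and let $d^{4a+3}(\log n)^{2a+2}\le n$. The first and third terms of (4.1) balance at $m_k\asymp(nd)^{1/(2a+2)}$, where they dominate the second. Hence $H_n\asymp\mu_n^2$ and Assumption 4.3(ii) holds. The exact rate is
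$$\varepsilon_n\asymp(nd)^{-a/(2a+2)}.$$

**A nearly minimax prior.** Let
$$p(k)\propto\exp\{-\kappa d^2k^{1/2}(\log k)^{3/2}\},$$
and let $d\le n^{1-\eta}$ for some $\eta>0$. The normalizing sum lies in $[1,C]$. Taking $m_k\asymp(n/(d\log n))^{1/(2a+1)}$ and using (4.2) gives
$$\varepsilon_n\asymp(d\log n/n)^{a/(2a+1)}.$$
Here $H_n\asymp d^2\mu_n\log n$, and $\log k\gtrsim\log n$ when $m_k\ge\mu_n$. So Assumption 4.3(ii) holds and the rate is exact. By Theorem 4.6 it is minimax up to the logarithm. For $a=2$ and fixed $d$, the power improves from $n^{-1/3}$ to $n^{-2/5}$.

**Heavy tails.** Let $d$ be fixed and $\log(1/p(k))\lesssim k^{1/2}(\log k)^{3/2}$ for $k\ge2$, as for $p(k)\propto k^{-2}$. Theorems 4.4 and 4.5(b) give the exact worst-case rate $(\log n/n)^{a/(2a+1)}$.

## 6. Conclusion

The slow power of $n$ in (1.1) is caused by the degree prior. A mixture of degree $k$ has only about $d^2m_k$ effective parameters, and a penalty of that order (times $\log k$) makes the posterior nearly minimax for every smoothness and for dimensions up to $n^{1-\eta}$. Eigenvalue truncation is unnecessary.

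Our proofs use Gaussianity. They leave open the exact uniform rate, and the behavior of the default degree prior beyond the range of dimensions in Section 5.

## Appendix A: Proofs

Throughout, $n$ is large and $f_0$ may depend on $n$, which yields uniformity over $\mathcal F$. Sets $A_n$ of pairs $(k,\Phi)$ are called *negligible* if $\mathrm E_0\Pi_n(A_n)\to0$. We write $Q_f\phi$ for the expectation of $\phi$ under $Q_f$.

We use Bernstein's inequality $\|T'\|_\infty\le h\|T\|_\infty$ for trigonometric polynomials of degree $h$, and Markov's inequality $\|u'\|_\infty\le m^2\|u\|_\infty$ for polynomials of degree $m$ on $[-1,1]$. Both extend to matrix coefficients by duality.

### A.1. Proofs of Section 2

**Proof of Lemma 2.2.** (a) Campbell's formula gives, for $s<\beta_0$,
$$\log\mathrm Ee^{sX(A)}=\int_A\int g\log\frac{\beta}{\beta-s}\,dU\,dx.$$
Taking $s=\beta_0/2$ proves the first bound. Taking $s=-1/\delta$ gives
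$$P(X(A)>\delta)\le2\,\mathrm E(1-e^{-X(A)/\delta})\le2g_1|A|\log(1+1/(\beta_0\delta)).$$

(b) Let $\gamma=c\delta/(kd)$ with $c$ small. Write each nonzero $W_j$ as $r_jU_j$ with $r_j=\operatorname{tr}W_j\le\tau d$, and put
$$E_j=I_{j,k}\times\{U:\|U-U_j\|\le\gamma\}\times(r_j+\gamma,r_j+2\gamma].$$
The set $\bar{\mathbb S}_d^+$ is convex, with diameter at most $2$ and dimension $d^2-1$. Shrinking it towards $U_j$ shows that the middle factor has measure at least $(\gamma/2)^{d^2}$. Hence $\nu(E_j)\ge\gamma^{Cd^2}$. Also $\nu(r>\gamma)\le C\log(1/\gamma)$.

The probability that each $E_j$ contains exactly one point, and that no other point has $r>\gamma$, is therefore
$$e^{-\nu(r>\gamma)}\prod_j\nu(E_j)\ge\gamma^{Cd^2s}.$$
Independently of this event, the points with $r\le\gamma$ have total trace of mean at most $\pi g_1\gamma$. This trace is at most $2\pi g_1\gamma$ with probability at least $1/2$. On both events,
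$$\sum_j\|\Phi(I_{j,k})-W_j\|\le k(2+\tau d)\gamma+2\pi g_1\gamma\le\delta.\qquad\square$$

### A.2. Proofs of Section 3

By the Eckart-Young theorem, $d[A]^2=\min_B\{\operatorname{rank}B+\|A-B\|^2\}$. Consequently
$$[A+A']^2\le2[A]^2+2[A']^2,\qquad[SAS^*]\le\max(1,\|S\|_{op}^2)\,[A].\tag{A.1}$$
For Hpd functions $f_1,f_2$, let $\sigma_{ij}$ be the eigenvalues of $f_1^{-1/2}f_2f_1^{-1/2}$ at $\omega_j$. Simultaneous diagonalization gives
$$\int\sqrt{q_{f_1}q_{f_2}}=\prod_{i,j}\frac{2\sqrt{\sigma_{ij}}}{1+\sigma_{ij}},\qquad\text{where}\quad1-\frac{2\sqrt\sigma}{1+\sigma}\asymp\min\{1,(\sigma-1)^2\}.\tag{A.2}$$
If all $|\sigma_{ij}-1|\le1/4$, it also gives
$$\int\frac{q_{f_1}^2}{q_{f_2}}=\prod_{i,j}\frac{\sigma_{ij}^2}{2\sigma_{ij}-1}\le\exp\Big(2\sum_{i,j}(\sigma_{ij}-1)^2\Big).\tag{A.3}$$

**Proof of Lemma 3.1.** Take $f_1=f_0$, $f_2=f$ and $\Delta_j=f(\omega_j)-f_0(\omega_j)$. By (A.1), $\sum_i\min\{1,(\sigma_{ij}-1)^2\}\asymp d[\Delta_j]^2$. By (A.2) for a single frequency, the squared Hellinger distance at $\omega_j$ is at most $Cd[\Delta_j]^2$ and at least $1-e^{-cd[\Delta_j]^2}\gtrsim[\Delta_j]^2$. Average over $j$. $\square$

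### A.3. Proofs of Section 4.1

**Proof of Theorem 4.2.** The $\tilde Z_j$ do not depend on the mean of the series, so we take it to be zero. For a matrix function $\psi$ on the circle, let $\Gamma[\psi]$ and $\Gamma^\circ[\psi]$ be the $nd\times nd$ matrices with $(s,t)$ blocks
$$\int_0^{2\pi}\psi(\omega)e^{i(s-t)\omega}d\omega\qquad\text{and}\qquad\frac{2\pi}n\sum_{j=0}^{n-1}\psi(\omega_j)e^{i(s-t)\omega_j}.$$
Both have operator norm at most $2\pi\|\psi\|_\infty$. For $\psi=f_0$, both are real with spectrum in $[2\pi b_0,2\pi b_1]$. The Fourier coefficients have law $P^n$ under $N(0,\Gamma[f_0])$ and law $Q_{f_0}$ under $N(0,\Gamma^\circ[f_0])$.

For covariance matrices with spectrum in this interval,
$$\mathrm{KL}(N(0,\Sigma)\,\|\,N(0,\Sigma'))=\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)\lesssim\|\Sigma-\Sigma'\|^2,\tag{A.4}$$
where the $\sigma_i$ are the eigenvalues of $\Sigma'^{-1}\Sigma$.

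For $h<n/2$, the blocks of $\Gamma[T_h]-\Gamma^\circ[T_h]$ vanish unless $|s-t|\ge n-h$. This matrix thus has rank at most $2hd$, and its operator norm is bounded. Splitting $f_0=T_h+(f_0-T_h)$ gives
$$\|\Gamma[f_0]-\Gamma^\circ[f_0]\|^2\lesssim hd+ndh^{-2a}.$$
Take $h=\lceil n^{1/(2a+1)}\rceil$ and apply the data processing inequality. $\square$

The theorem is used through the following lemma.

**Lemma A.1.** Let $\epsilon_n\to0$, $\epsilon_n\gtrsim(\log n/n)^{a/(2a+1)}$ and $H=nd\epsilon_n^2$. Suppose that $P(\|f-f_0\|_\infty\le\epsilon_n)\ge e^{-H}$. Put $C_0=4+b_0^{-2}$. If there are tests $\phi_n$ with values in $[0,1]$ and
$$Q_{f_0}\phi_n+\int_{A_n}Q_f(1-\phi_n)\,dP\le e^{-C_0H},$$
then $A_n$ is negligible. In particular, this holds if $P(A_n)\le e^{-C_0H}$.

*Proof.* Let $\Lambda_f=q_f/q_{f_0}$, and let $D$ be the $P$-integral of $\Lambda_f$ over the ball $\|f-f_0\|_\infty\le\epsilon_n$. On this ball all eigenvalues lie in $(\tau_0,\tau_1)$, so $\Pi_n(A_n)\le D^{-1}\int_{A_n}\Lambda_f\,dP$. By (A.3), $Q_{f_0}\Lambda_f^{-1}\le e^{H/b_0^2}$ on the ball. Jensen's inequality then gives $Q_{f_0}D^{-1}\le e^{(C_0-3)H}$.

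By first moment bounds, outside an event $E$ with $Q_{f_0}(E)\le4e^{-H}$ we have
$$D\ge e^{-(C_0-2)H},\qquad\phi_n\le\tfrac12,\qquad(1-\phi_n)\int_{A_n}\Lambda_f\,dP\le e^{-(C_0-1)H}.$$
Hence $\Pi_n(A_n)\le2e^{-H}$ outside $E$. Data processing for the indicator of $E$ gives
$$P^n(E)\le\frac{\mathrm{KL}(P^n\|Q_{f_0})+\log2}{H-\log4}.$$
This tends to zero by Theorem 4.2, since $H\gtrsim d\,n^{1/(2a+1)}(\log n)^{2a/(2a+1)}$. $\square$

### A.4. Proofs of Section 4.2

The proof has three parts: prior mass (Lemma A.4), tests (Lemma A.5) and sieve entropy (Lemma A.6).

**Proof of Theorem 4.4.** Let $\Theta_n$ be the sieve of Lemma A.6, whose complement is negligible. Apply Lemma A.5 to $A_n=\Theta_n\cap\{\rho_n(f,f_0)>B\varepsilon_n\}$. Both error probabilities are at most $2\exp(CH_n-cB^2H_n)$. For large $B$, Lemmas A.1 and A.4 show that $A_n$ is negligible. $\square$

#### Prior mass of neighborhoods

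Let $T$ be a trigonometric polynomial of degree at most $h$, and let $G$ be its Taylor polynomial of degree $10h-1$ at $\pi/2$. By Bernstein's inequality, on $[0,\pi]$,
$$\|T-G\|_\infty\le\frac{(\pi h/2)^{10h}}{(10h)!}\sup_{\mathbb R}\|T\|_{op}\le2^{-10h}\sup_{\mathbb R}\|T\|_{op}.\tag{A.5}$$
We may take $T_h$ Hermitian. Hence for $m\ge10$ there is a Hermitian algebraic polynomial $G_m$ of degree at most $m$ with $\|f_0-G_m\|_\infty\lesssim m^{-a}$ on $[0,\pi]$.

We now use the variable $x=\omega/\pi$ and the inner product of $\mathbb L^2[0,1]$. Let $e_l$ be the orthonormal Legendre polynomials, so that $\|e_l\|_\infty=\sqrt{2l+1}$. Let $\mathrm{pr}_L$ be the entrywise orthogonal projection onto polynomials of degree at most $L$. The Bernstein-Durrmeyer operator is
$$D_ku=k^{-1}\sum_j\langle u,b_{j,k}\rangle b_{j,k}.$$
Derriennic (1981) proved that, for $0\le l<k$,
$$D_ke_l=\lambda_{l,k}e_l,\qquad\lambda_{l,k}=\prod_{i=1}^l\frac{k-i}{k+i}.$$
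In particular $\lambda_{l,k}\le e^{-l^2/k}$. The link with the Legendre differential operator used below is classical; see Berens and Xu (1991).

**Lemma A.2.**

(a) If $f=\mathfrak B(k,W)$ with Hpsd weights, then $\|f-\mathrm{pr}_Lf\|_\infty\le2k^2e^{-L^2/(2k)}\|\sum_jW_j\|_{op}$.

(b) If $u$ is a matrix polynomial of degree $m\le k/2$, then $\|D_k^{-1}u-u\|_\infty\le(e^{4m^2/k}-1)\|u\|_\infty$.

*Proof.* (a) We have $\sum_j\langle b_{j,k},e_l\rangle^2=k\langle D_ke_l,e_l\rangle\le ke^{-l^2/k}$. Summing the Legendre expansion over $L<l<k$ gives
$$|b_{j,k}-\mathrm{pr}_Lb_{j,k}|\le\xi:=2k^2e^{-L^2/(2k)}.$$
So $f-\mathrm{pr}_Lf$ lies between $-\xi\sum_jW_j$ and $\xi\sum_jW_j$.

(b) Let $\mathcal Lu=-(x(1-x)u')'$, so that $\mathcal Le_l=l(l+1)e_l$. With $y=2x-1=\cos\vartheta$ we have $\mathcal Lu=-\partial_\vartheta^2u+y\,\partial_yu$. By the inequalities of Bernstein and Markov, $\mathcal L$ has norm at most $2m^2$ on polynomials of degree at most $m$.

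Direct computation gives $\lambda_{l,i}/\lambda_{l,i+1}=1-l(l+1)/(i(i+1))$, and $\lambda_{l,i}\to1$ as $i\to\infty$. On polynomials of degree at most $m$, therefore,
$$D_k^{-1}=\prod_{i\ge k}\Big(\mathrm{Id}-\frac{\mathcal L}{i(i+1)}\Big)^{-1}.$$
By the Neumann series, each factor is within $4m^2/(i(i+1))$ of the identity. These bounds sum to $4m^2/k$. $\square$

**Lemma A.3.** For all $k$ larger than a constant, there are Hpsd weights $W_1,\dots,W_k$, at most $Cm_k$ of them nonzero, with $\sum_jW_j\le CI_d$ and $\|\mathfrak B(k,W)-f_0\|_\infty\le Cm_k^{-a}$. The constants do not depend on $d$.

*Proof.* Put $m=\lfloor\sqrt{a/32}\,m_k\rfloor$, $m'=\lfloor k^{1/4}\rfloor$ and $F=D_k^{-1}G_m$. Then $e^{4m^2/k}\le k^{a/8}$. Applying Lemma A.2(b) separately to $G_{m'}$ and to $G_m-G_{m'}$ yields
$$\|F-G_m\|_\infty\lesssim k^{-1/2}+k^{a/8}k^{-a/4}.$$
Thus $F\ge0$ for large $k$. The matrices $V_j=k^{-1}\langle F,b_{j,k}\rangle$ are then Hpsd, and $\mathfrak B(k,V)=G_m$.

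The moment
$$\langle x^r,b_{j,k}\rangle=\frac{j(j+1)\cdots(j+r-1)}{(k+1)\cdots(k+r)}$$
is a polynomial of degree $r$ in $j$. Let $L=\lceil\sqrt{2a+4}\,m_k\rceil\ge m$. It follows that $V_j\,\mathrm{pr}_Lb_{j,k}$ is a polynomial in $j$ of degree at most $m+L$.

By Carathéodory's theorem for cones, there are scalars $t_j\ge0$, at most $m+L+1$ of them nonzero, with
$$\sum_{j=1}^kt_jj^r=\sum_{j=1}^kj^r,\qquad0\le r\le m+L.$$
For $W_j=t_jV_j$ we obtain $\mathrm{pr}_L\mathfrak B(k,W)=\mathrm{pr}_LG_m=G_m$. Integrating gives $\sum_jW_j=\int_0^1G_m\,dx\le CI_d$. Finally, Lemma A.2(a) gives $\|\mathfrak B(k,W)-G_m\|_\infty\lesssim k^{-a}\le m_k^{-a}$. $\square$

**Lemma A.4.** If $\varepsilon_n\to0$, the hypotheses on $\epsilon_n$ in Lemma A.1 hold with $\epsilon_n=C\varepsilon_n$.

*Proof.* The minimizer $k=k_n$ in (4.1) tends to infinity. It satisfies $dm_k\le n$, so $\log(kd)\lesssim\log n$. Apply Lemma 2.2(b) with $\delta=k^{-a-1}$ to the weights of Lemma A.3. Since $b_{j,k}\le k$,
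$$P(\|f-f_0\|_\infty\le Cm_k^{-a})\ge p(k)e^{-Cd^2m_k\log n}\ge e^{-CH_n}.$$
Now use $m_k^{-a}\le\varepsilon_n$ and (4.2). $\square$

#### Existence of tests

**Lemma A.5.** Let $A$ be a set of Hpd functions with $\rho_n(f,f_0)>\epsilon$, and suppose $A$ is a union of $\mathcal N$ sets of $\|\cdot\|_\infty$-diameter at most $n^{-2}$. If $d\le n$, there is a test $\phi$ with
$$Q_{f_0}\phi\le\mathcal Ne^{-cnd\epsilon^2},\qquad\sup_{f\in A}Q_f(1-\phi)\le2e^{-cnd\epsilon^2}.$$

*Proof.* Add independent $CN_d(0,2\pi n^{-1}I_d)$ noise to each $\tilde Z_j$. This turns $Q_f$ into $Q_{f^+}$, where $f^+=f+n^{-1}I_d$.

Choose a function $f_1$ in each of the $\mathcal N$ sets, and apply the test $\psi=1\{q_{f_1^+}>q_{f_0^+}\}$ to the perturbed data. Both of its error probabilities are bounded by the affinity $\int(q_{f_0^+}q_{f_1^+})^{1/2}$. Since $f_1^+-f_0^+=f_1-f_0$ and $f_0^+\le(b_1+1)I_d$, (A.1) and (A.2) bound this affinity by $e^{-2cnd\epsilon^2}$.

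Let $f$ belong to the same set as $f_1$. Since $f^+\ge n^{-1}I_d$, the eigenvalues of $(f^+)^{-1/2}f_1^+(f^+)^{-1/2}$ are within $1/n$ of one. By Cauchy-Schwarz and (A.3),
$$Q_{f^+}(1-\psi)\le e^{Nd/n^2}\big(Q_{f_1^+}(1-\psi)\big)^{1/2}\le2e^{-cnd\epsilon^2}.$$
Let $\phi$ be the maximum of the $\mathcal N$ tests, averaged over the added noise. $\square$

#### Sieve entropy

We record two consequences of the preceding bounds. By Lemma A.2(a),
$$k\le n^8,\quad X\le n^2,\quad L^2\ge44k\log n\quad\Longrightarrow\quad\|f-\mathrm{pr}_Lf\|_\infty\le2n^{-4}.\tag{A.6}$$
Next, let $S_n=\#\{j:X(I_{j,k})>n^{-11}\}$ and $\theta=1/(4a+2)$. Given $k$, this is a sum of $k$ independent indicators, each of mean at most $C\log n/k$ by Lemma 2.2(a). Bounding the expectation of $n^{\theta S_n}$ gives, for every $k$ and $J$,
$$P(S_n\ge J\mid k)\le\exp(-\theta J\log n+Cn^\theta\log n).\tag{A.7}$$
Note that $n^\theta\log n=o(n^{1/(2a+1)})$.

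**Lemma A.6.** Under Assumptions 4.1 and 4.3 there are sets $\Theta_n\subset\{k\le n^8,X\le n^2\}$ with negligible complement, whose spectral densities are covered by $e^{CH_n}$ sets of diameter at most $n^{-2}$. In case (ii), $m_k\le B\mu_n$ and $k\log n\lesssim\mu_n^2$ on $\Theta_n$, for a constant $B$.

*Proof.* We use Lemmas A.1 and A.4 repeatedly. The event $X>n^2$ is negligible by Lemma 2.2(a), since $H_n=o(n^2)$.

*Case (ii).* Put $\Theta_n=\{m_k\le B\mu_n,X\le n^2\}$. Since $H_n/\mu_n\ge1$,
$$P(m_k>B\mu_n)\le e^{-cBH_n/2}\sum_ke^{-cm_k/2}.$$
So $\Theta_n^c$ is negligible for large $B$.

We have $n^{\eta/a}\le\mu_n\le n^{1/(2a+1)}$. Considering $k\le\mu_n$ and $k>\mu_n$ separately shows that $k\log n\lesssim\mu_n^2$ on $\Theta_n$. Thus (A.6) applies with some $L\asymp\mu_n$. The Legendre coefficients of $\mathrm{pr}_Lf$ consist of $d^2(L+1)$ real numbers bounded by $n^3$. Rounding them to a mesh $n^{-C}$ produces the required cover, with log-cardinality $\lesssim d^2\mu_n\log n\le H_n$ by (4.2).

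*Case (i).* Put $J=\lceil BH_n/\log n\rceil$ and $\Theta_n=\{k\le n^8,X\le n^2,S_n\le J\}$. Classify its members by $k$, by the set of cells counted in $S_n$, and by the weights of those cells up to an error $n^{-11}$. There are at most $n^{CJ}\le e^{C'H_n}$ classes. Each has diameter at most $2kn^{-11}\le n^{-2}$. By (A.7), the event $S_n>J$ is negligible for large $B$.

It remains to treat $k>n^8$. The point $\pi(j-1)/(k-1)$ lies in the closure of $I_{j,k}$. For $1\le i\le N$, let $O_i$ be the union of the cells $I_{j,k}$ with $|\omega_i/\pi-(j-1)/(k-1)|\le k^{-1/4}$. The sets $O_i$ are disjoint, and $|O_i|\lesssim k^{-1/4}$. For all other $j$, Hoeffding's inequality gives $b_{j,k}(\omega_i)\le ke^{-\sqrt k}$. Hence
$$\operatorname{tr}f(\omega_i)\le kX(O_i)+ke^{-\sqrt k}X.$$
The events $X(O_i)>k^{-2}$ are independent, and each has probability at most $Ck^{-1/4}\log k\le1/n$. So, outside a set of prior probability at most $2^Nn^{-N/2}\le e^{-n}$, the conditions $k>n^8$ and $X\le n^2$ imply that $\operatorname{tr}f(\omega_i)\le n^{-2}$ for at least $N/2$ indices.

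Against such $f$, reject when $\|\tilde Z_i\|^2\le1/n$ for at least $N/4$ indices. Under $Q_{f_0}$ each of these inequalities has probability at most $C/n$. Under $Q_f$ it fails with probability at most $2\pi/n$ at each index where the trace is at most $n^{-2}$. Both error probabilities are thus at most $2^N(C/n)^{N/4}\le e^{-n}$. Since $H_n=o(n)$, the event $k>n^8$ is negligible. $\square$

### A.5. Proofs of Section 4.3

Fix an integer $q\ge\max(256,9^{1/a})$. Let $\bar b=(b_0+b_1)/2$ and $0<\zeta\le\min(1,R/2,b_1-b_0)$. For $\mathcal I\subset\{1,2,\dots\}$ put
$$u_{\mathcal I}(\omega)=\bar b+\zeta\sum_{l\in\mathcal I}q^{-la}\cos(q^l\omega).$$
Truncating the series shows that $u_{\mathcal I}I_d\in\mathcal F$. The next lemma shows that reproducing one of these oscillations requires both a large degree and many atoms.

**Lemma A.7.** There are $c_1,c_2>0$, depending only on $a$, and $M_0=M_0(a,b_1,\zeta)$ with the following property. Let $l\in\mathcal I$, $M=q^l\in[M_0,n/12]$ and $\delta=\zeta M^{-a}$. Suppose that $f=\mathfrak B(k,W)$ has Hpsd weights and $\underline\rho_n(f,u_{\mathcal I}I_d)\le c_1\delta$. Then:

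(a) $m_k\ge c_2M$;

(b) if $d\delta^2\le1$, at least $M/20$ weights have trace larger than $\delta/(16k)$.

*Proof.* Let $v$ be the part of $u_{\mathcal I}$ with frequencies at most $M/q$. The absolute values of its coefficients sum to at most $b_1$, and $|u_{\mathcal I}-v-\delta\cos M\omega|\le\delta/8$.

*Step 1: good blocks.* Call $\omega$ accurate if $[f(\omega)-u_{\mathcal I}(\omega)I_d]\le\delta/16$. At least $M/4-2$ blocks $[2\pi i/M,2\pi(i+1)/M)$ lie in $[\pi/4,3\pi/4]$. Call such a block good if it contains an accurate point with $\cos M\omega\ge1/2$ and another with $\cos M\omega\le-1/2$. Mark two such points in each good block.

A block that is not good contains an interval of length $\pi/(3M)$ without accurate points. This interval contains at least $n/(12M)$ Fourier frequencies. It contributes $\gtrsim\delta^2/M$ to $\rho_n^2$ and $\gtrsim\delta/M$ to $d^{-1/2}\|f-u_{\mathcal I}I_d\|_{F,1}$. For small $c_1$, at most $M/200$ blocks are therefore not good, and at least $M/5$ are good.

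*Step 2: reduction to a scalar function.* At a marked point $\omega$, let $E_\omega$ be spanned by the eigenvectors of $f(\omega)-u_{\mathcal I}(\omega)I_d$ whose eigenvalues exceed one in modulus. Then $\dim E_\omega\le d\delta^2/256$.

Let $Y$ be an orthogonal projection of rank $d'\ge d/2$ that annihilates $E_\omega$. The function $u=\operatorname{tr}(Yf)/d'$ is a scalar Bernstein mixture with nonnegative weights. Cauchy-Schwarz gives $|u(\omega)-u_{\mathcal I}(\omega)|\le\sqrt{d/d'}\,\delta/16\le\delta/8$. Hence
$$u(\omega)\le b_1+1,\qquad\operatorname{sign}(\cos M\omega)\,(u-v)(\omega)\ge\delta/4.\tag{A.8}$$

*Step 3: proof of (a).* Let $r=\lceil8a\log M\rceil$. There are at least $M/(50r)$ disjoint runs of $11r$ consecutive blocks, so one run has at most $r/4$ blocks that are not good. This run has at most $22r$ marked points, and $22r\delta^2/256\le1/2$ for large $M$. One projection $Y$ therefore gives (A.8) at all of them.

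Divide the run into 11 segments of $r$ blocks. Every segment contains a marked point. By (A.8), $u-v$ has at least $r/2$ zeros in the middle segment.

Substitute $\omega(z)=\pi e^z/(1+e^z)$, and regard $u$ and $v$ as holomorphic functions of $z$ on $|\Im z|\le1$. On this strip $|\omega'|\le2$. Over $[\pi/4,3\pi/4]$ we have $3\pi/16\le\omega'\le\pi/4$. If $\ell$ is the $z$-length of the middle segment, then $\ell\le32r/(3M)$, and every segment has $z$-length in $[3\ell/4,4\ell/3]$. Choose marked points $z_-,z_0,z_+$ in the first, middle and last segments. Then $3\ell\le|z_\pm-z_0|\le8\ell$.

We bound $u$ and $v$ on the disc $|z-z_0|\le3\ell$. There $|\Im\omega(z)|\le64r/M$, so
$$|v(z)|\le b_1e^{64r/q}\le b_1e^{r/4}.$$
Let $\chi(z)$ be $\log(1+e^z)$ minus its first order Taylor polynomial at $z_0$. Since $\chi''=\omega'/\pi$, we have $|\chi(z)|\le|z-z_0|^2/2$ on the strip. The function $w=ue^{(k-1)\chi}$ is a nonnegative combination of exponentials $e^{sz}$ with real $s$. It is therefore convex on $\mathbb R$, and on the disc
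$$|w(z)|\le w(\Re z)\le\max\{w(z_-),w(z_+)\}.$$
With (A.8), this gives $|u(z)|\le(b_1+1)e^{37k\ell^2}$ on the disc.

At least $r/2$ zeros of $u-v$ lie within distance $\ell$ of $z_0$. Jensen's formula yields
$$\delta/4\le|(u-v)(z_0)|\le3^{-r/2}\big((b_1+1)e^{37k\ell^2}+b_1e^{r/4}\big).$$
If $37k\ell^2\le r/4$, the right side is at most $(2b_1+1)M^{-2a}$, which is impossible for large $M$. Hence $k\gtrsim M^2/\log M$, with a constant depending only on $a$. This proves (a).

*Step 4: proof of (b).* Now every $E_\omega$ is trivial, so $u=\operatorname{tr}f/d$ satisfies (A.8) at all marked points. Let $J$ be the number of weights with trace above $\delta/(16k)$. Deleting the other terms from $u$ gives $\tilde u$ with $|u-\tilde u|\le\delta/16$. By (A.5), there is a polynomial $G$ of degree less than $10M/q\le M/25$ with $|v-G|\le\delta/16$. Step 3 gives $\deg G<k$. By (A.8), the nonzero polynomial $\tilde u-G$ has at least $M/5$ zeros in $(0,\pi)$.

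In the basis $(b_{j,k})_j$, the coefficients of $x^s$ are proportional to $(j-1)(j-2)\cdots(j-s)$. The coefficients of $G$ thus form a polynomial in $j$ of degree at most $M/25$, and have at most $M/25$ sign changes. Altering $J$ coefficients adds at most $2J$ sign changes. Descartes' rule of signs in the variable $x/(1-x)$ gives $M/5\le M/25+2J$, so $J\ge M/20$. $\square$

**Proof of Theorem 4.5.** (a) Take $u_0=u_{\mathcal I}$ with $\mathcal I=\{1,2,\dots\}$ and $\zeta$ fixed. With $B$ from Lemma A.6, let $M$ be the smallest power of $q$ such that $c_2M>B\mu_n$. Then $M\to\infty$, $M=o(n)$ and $\delta=\zeta M^{-a}\asymp\varepsilon_n$. By Lemma A.7(a), the event $\underline\rho_n\le c_1\delta$ is contained in the negligible set $\Theta_n^c$.

(b) We have $(\log n/n)^{a/(2a+1)}\le\varepsilon_n^*\le\varepsilon_n\to0$. Let $M=q^l$ be the smallest power of $q$ with $(c_2M)^{-2a}\le\varepsilon_n^{*2}/2$. Put $f_0=u_{\{l\}}I_d$ and $\delta=\zeta M^{-a}\asymp\zeta\varepsilon_n^*$.

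Let $k_*$ be the smallest $k$ with $m_k\ge c_2M$. Then $m_{k_*}\asymp M$, and the definition of $\varepsilon_n^*$ gives
$$M\log n+\log(1/p^*(k_*))\gtrsim n\varepsilon_n^{*2}.$$
On $A_n=\{k\le n^8,\ \underline\rho_n\le c_1\delta\}$, Lemma A.7 gives $k\ge k_*$ and $S_n\ge M/20$. By (A.7),
$$P(A_n)\le n^8p^*(k_*)\exp(-\theta M\log n/20+Cn^\theta\log n)\le\exp(-c_3n\varepsilon_n^{*2}),$$
where $c_3>0$ does not depend on $\zeta$.

The ball $\|f-f_0\|_\infty\le2\delta$ contains the ball $\|f-\bar bI_d\|_\infty\le\delta$. The latter has prior mass at least $n^{-C}$, by Lemma 2.2(b) with a fixed $k$ in the support of $p$ and $W_j=\bar bI_d/k$. So Lemma A.1 applies with $\epsilon_n=2\delta$. For small $\zeta$ we have $4C_0nd\delta^2\le c_3n\varepsilon_n^{*2}$, and $A_n$ is negligible. The event $k>n^8$ is negligible by Lemma A.6. $\square$

**Proof of Theorem 4.6.** Let $M=\lceil(n/d)^{1/(2a+1)}\rceil$, $\delta=\zeta M^{-a}$ and $K=Md(d+1)/2$. Then $K\to\infty$. A symmetric $d\times d$ matrix with independent uniform signs on and above the diagonal has operator norm at most $C_*\sqrt d$ with probability at least $0.9$, for an absolute constant $C_*$ (Vershynin, 2018, Section 4.4).

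So at least $1.8^K$ tuples $(E_1,\dots,E_M)$ of such sign matrices obey this bound. A Hamming ball of radius $K/10$ in $\{\pm1\}^K$ has at most $1.4^K$ elements. Greedy selection gives at least $(9/7)^K$ of these tuples with pairwise Hamming distance at least $K/10$.

Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. To each selected tuple assign
$$f_E(\omega)=\bar bI_d+\frac{\delta}{C_*\sqrt d}\sum_{i=1}^M\varphi(M|\omega|/\pi-i+1)\,E_i,\qquad|\omega|\le\pi.$$
For $h\le M$, the constant $\bar bI_d$ approximates $f_E$ within $\zeta h^{-a}$. For $h>M$, Jackson's theorem gives a trigonometric polynomial of degree at most $h$ with error $C\delta(M/h)^{\lceil a\rceil}\le C\zeta h^{-a}$. The constant is free of $d$, because Jackson's approximation is convolution with a scalar kernel. So $f_E\in\mathcal F$ for small $\zeta$.

Since $M=o(n)$ and $\|f_E-f_{E'}\|_\infty\le2\delta\le1$, distinct tuples satisfy $\rho_n(f_E,f_{E'})\gtrsim\delta$. By (A.4), the Kullback-Leibler divergence between the corresponding laws of $(Z_1,\dots,Z_n)$ is at most $Cnd\delta^2\le C'\zeta^2K$. For small $\zeta$, Fano's inequality shows that every rule for identifying the tuple errs with average probability at least $1/2$. The first inequality in (A.1) converts this into the claim. $\square$

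### A.6. Proofs of Section 4.4

**Proof of Theorem 4.7.** In case (a), put $\epsilon=\varepsilon_n$ and $L=\lceil C\mu_n\rceil$. In case (b), put $\epsilon=n^{-a/(2a+2)}\gtrsim\varepsilon_n$ and $L=\lceil C\epsilon^{-1/a}\sqrt{\log n}\rceil$. In that case the event $k>Bn\epsilon^2=B\epsilon^{-2/a}$ is negligible for large $B$, by (4.3) and Lemmas A.1 and A.4.

In both cases $dL^2\epsilon^2\to0$ and $L^3=o(n)$. By Theorem 4.4 and Lemma A.6, outside a negligible set the hypotheses of (A.6) hold and $\rho_n(f,f_0)\lesssim\epsilon$.

For such $f$, the polynomial $\Delta=\mathrm{pr}_Lf-G_L$ satisfies $\|\Delta-(f-f_0)\|_\infty\lesssim\epsilon$. Put $t(\omega)=\|\Delta(\omega)\|^2$, a nonnegative polynomial of degree at most $2L$, and let $t^*=\max_{[0,\pi]}t$. By (A.1),
$$\frac1N\sum_j\min\{1,t(\omega_j)\}\le d\,\rho_n^2(\Delta,0)\lesssim d\epsilon^2.\tag{A.9}$$
By Markov's polynomial inequality, $t\ge t^*/2$ on an interval of length $\gtrsim L^{-2}$. This interval contains $\gtrsim N/L^2$ Fourier frequencies. So (A.9) gives $\min(1,t^*)\lesssim dL^2\epsilon^2\to0$, and hence $t^*\lesssim dL^2\epsilon^2$. This proves the uniform bounds.

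Since $t^*\le1$, the minimum in (A.9) can be dropped. The total variation of $t$ is at most $2Lt^*$. Comparing the integral with its Riemann sum gives
$$\int_0^\pi t(\omega)\,d\omega\lesssim d\epsilon^2+\frac{Lt^*}n\lesssim d\epsilon^2\Big(1+\frac{L^3}n\Big)\lesssim d\epsilon^2 .$$
This proves the $\mathbb L^2$ bounds. $\square$

## References

Berens, H. and Xu, Y. (1991). On Bernstein-Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*. Academic Press.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Choudhuri, N., Ghosal, S. and Roy, A. (2004a). Bayesian estimation of the spectral density of a time series. *J. Amer. Statist. Assoc.* 99, 1050–1059.

Choudhuri, N., Ghosal, S. and Roy, A. (2004b). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91, 211–218.

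Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31, 325–343.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44, 318–345.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 192–223.

Kirch, C., Meier, A., Meyer, R. and Tang, Y. (2024). Asymptotic considerations in a Bayesian linear model with nonparametrically modelled time series innovations. arXiv:2409.16207.

Kruijer, W. and van der Vaart, A. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *J. Statist. Plann. Inference* 138, 1981–1992.

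Liu, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). A nonparametrically corrected likelihood for Bayesian spectral analysis of multivariate time series. arXiv:2306.04966.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.* 151, 239–251.

Meier, A., Kirch, C. and Meyer, R. (2020). Bayesian nonparametric analysis of multivariate time series: a matrix Gamma process approach. *J. Multivariate Anal.* 175, 104560. Statement numbers refer to arXiv:1811.10292.

Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38, 146–180.

Roy, A., Roy, A. and Ghosal, S. (2024). Bayesian learning of relational graph in semiparametric high-dimensional time series. arXiv:2403.04915.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.* 42, 1194–1213.

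Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100, 623–640.

Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2021). Posterior consistency for the spectral density of non-Gaussian stationary time series. arXiv:2103.01357.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
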